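# Recursively Twisted Particle Filters: Unbiased Likelihoods for High-Dimensional State-Space Models at Near-Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Global particle filters estimate the likelihood of a spatial state-space model without bias, but at a cost exponential in the dimension. Block particle filters, twisted or not, avoid this cost by changing the target. We introduce a recursively twisted filter (RTF) that only simulates the local transitions and is exactly unbiased for the true likelihood. It selects one child per site, using guides computed by the same filter on smaller windows. Suppose that the local likelihoods have bounded ratios and that conditional correlations decay exponentially on a lattice with $n$ space-time sites. We prove that relative variance $\varepsilon^2$ then costs $n^2\varepsilon^{-2}\operatorname{polylog}(n)$ local simulations. This is optimal up to logarithms, even for independent sites. On general graphs we find a sharp threshold. If the influence of sites outside a window of size $m$ decays as $m^{-\alpha}$, the cost is polynomial for every $\alpha>1/2$, whereas no simulation-based algorithm has polynomial worst-case cost for any $\alpha<1/2$. We also prove a polynomial bound for stable Gaussian dynamics with log-concave observations, including the coupled linear Gaussian and stochastic-volatility models used to test twisted block filters.

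## 1 Introduction

A particle filter (PF) returns a positive, unbiased likelihood estimate and needs only a simulator of the latent dynamics (Del Moral, 2004). These properties permit exact Bayesian inference for models without tractable transition densities (Andrieu and Roberts, 2009; Andrieu et al., 2010). With $d$ spatial coordinates, however, the required number of particles typically grows exponentially in $d$ (Bengtsson et al., 2008).

*Localization* avoids this growth. Under weak interaction, the block particle filter (BPF) has local errors that do not depend on $d$ (Rebeschini and van Handel, 2015), and related methods support parameter learning (Ning and Ionides, 2023; Ionides et al., 2023). The likelihood is a global quantity, so local biases accumulate in it over space and time.

*Twisting* reduces variance while keeping the target fixed (Whiteley and Lee, 2014). Ning (2026) brought it to block filters. The resulting twisted block particle filter (TBPF) tilts one child per block and corrects the tilt by a ratio $c/H$ of guide averages. It preserves the expectation of the BPF normalizer, and therefore also its bias. In the 256-dimensional Gaussian example of that paper, the limiting block normalizer with singleton blocks misses the likelihood by a factor of about $e^{33}$. The variance guarantees there concern a single step, and the guides are designed by hand.

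The underlying question remains: *can local twisting estimate the true likelihood, without bias and from simulations alone, at a cost comparable to that of a model with no interactions?*

We answer it with the *recursively twisted filter*. The main observation is that the one-child correction can be applied to the noise of the guide itself. An unbiased guide with merely bounded relative moments is then as good as its mean, up to constants. Such a guide is a likelihood estimate for a much smaller model, so the filter can supply its own guides. Our contributions are:

- **An exact change of measure for the full model.** RTF is unbiased for the true likelihood at every pool size, window size and depth. No mixing assumption is needed (Theorem 1).
- **Near-optimal cost.** With $n=d(T+1)$ sites and exponential decay of conditional correlations, relative variance $\varepsilon^2$ costs $n^2\varepsilon^{-2}\operatorname{polylog}(n)$ simulations. Any positive decay rate suffices. In the worst case, every algorithm needs order $n^2\varepsilon^{-2}$ (Theorems 3 and 5).
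- **A sharp tractability threshold.** Decay at rate $m^{-\alpha}$ in the window size gives polynomial cost if $\alpha>1/2$. For $\alpha<1/2$ there is a stretched-exponential lower bound (Theorems 3 and 5).
- **Unbounded models without weak interaction.** Depth two gives polynomial cost for the linear Gaussian (LG) and stochastic-volatility (SV) models of Ning (2026), at their stated parameters (Theorem 6).

We know of no earlier simulation-only estimator that is both unbiased and of provably polynomial cost in $d$ and $T$ for a general class of interacting models, even under weak interaction. Appendix A describes the closest work.

## 2 Model and Recursively Twisted Algorithm

### 2.1 Local model and window likelihoods

Let $V$ be a set of $d$ vertices with neighborhoods $N(v)\subseteq V$, and let $T\ge1$. The set $\mathcal U=\{0,\dots,T\}\times V$ has $n=d(T+1)$ *sites*, ordered first by time and then by a fixed order on $V$. The parents of $u=(t,v)$ are $\operatorname{pa}(u)=\{t-1\}\times N(v)$. Sites at time zero have no parents.

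Each site has a Polish state space and a kernel $f_u(x,dz)$ that depends on the configuration $x$ only through $x_{\operatorname{pa}(u)}$. It also has a measurable local likelihood $g_u>0$, with $g_u=1$ at time zero. The observations are fixed. The likelihood is

$$
Z=\int\prod_{u\in\mathcal U}f_u(x,dx_u)\,g_u(x_u),
$$

and $\pi$ denotes the corresponding smoothing law.

A *simulator call* returns an independent draw from $f_u(x,\cdot)$ for a chosen site and chosen parent values. An algorithm knows the graph and can evaluate each $g_u$, but it accesses the kernels only through such calls. One pass of PF or BPF with $N$ particles uses $nN$ calls.

Two sites are *adjacent* if both belong to $\{w\}\cup\operatorname{pa}(w)$ for some $w$. We assume this graph is connected, since otherwise $Z$ factorizes. Let $B_r(u)$ be the ball of radius $r$ about $u$, and let $B(u,m)$ be the largest ball about $u$ with at most $m$ sites. The graph has *growth exponent* $s$ if

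$$
|B_r(u)|\le C_0r^s\qquad\text{for all }u\text{ and }r\ge1. \tag{1}
$$

A ring has $s=2$, and a planar grid has $s=3$.

For a window $W\subseteq\mathcal U$ and a configuration $\xi$, define

$$
Z(W,\xi)=\int\prod_{w\in W}f_w(x,dx_w)\,g_w(x_w),\qquad x=\xi\text{ outside }W.
$$

We assume these numbers are finite and write $\pi_{W,\xi}$ for the normalized law of $x$. Thus $Z(\varnothing,\xi)=1$ and $Z(\mathcal U,\xi)=Z$. The configuration $\xi^{u\to z}$ is $\xi$ with coordinate $u$ replaced by $z$, and $W_{>u}=\{w\in W:w>u\}$.

### 2.2 One distinguished guide value per site

Fix pool sizes $N_1,N_2,\dots$ and window sizes $m_0,m_1,\dots$.

**Algorithm 1.** $\mathrm{RTF}_k(W,\xi)$, the filter of depth $k$.

Set $x\leftarrow\xi$ and $\widehat Z\leftarrow1$. Visit the sites $u\in W$ in increasing order.

If $k=0$, draw $x_u\sim f_u(x,\cdot)$ and multiply $\widehat Z$ by $g_u(x_u)$.

If $k\ge1$, put $N=N_k$ and $B=W_{>u}\cap B(u,m_{k-1})$, and proceed as follows.

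1. Draw $z_1,\dots,z_N$ independently from $f_u(x,\cdot)$.
2. For each $i$, let $\Psi_i$ be the normalizer returned by $\mathrm{RTF}_{k-1}(B,x^{u\to z_i})$.
3. Set $c=N^{-1}\sum_ig_u(z_i)\Psi_i$. Select $I=i$ with probability $g_u(z_i)\Psi_i/(Nc)$.
4. Obtain $N-1$ further normalizers from $\mathrm{RTF}_{k-1}(B,x^{u\to z_I})$. Let $H$ be the average of these values together with $\Psi_I$.
5. Set $x_u\leftarrow z_I$ and $\widehat Z\leftarrow\widehat Z\,c/H$.

After the last site, return $\widehat Z$ and $X=x$.

Inner calls use independent randomness and leave the caller's configuration unchanged.

The average $H$ contains one guide value that selection has tilted and $N-1$ ordinary values. This is the offspring law of TBPF, applied to replicates of a random guide. A step uses only $2N-1$ guide evaluations.

**Theorem 1 (Exact preservation of the likelihood).** *For every depth, all pool and window sizes, and every measurable $\varphi\ge0$,*

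$$
\mathbb E[\widehat Z\varphi(X)]=Z(W,\xi)\,\pi_{W,\xi}(\varphi).
$$

*In particular, $\mathrm{RTF}_k(\mathcal U,\xi)$ returns a positive unbiased estimate of $Z$ for any $\xi$.*

Appendix B gives the proof. The windows and the frozen values $\xi$ affect the variability of the estimate but not its mean.

## 3 Variance Control and Simulation Complexity

In this section we assume

$$
\sup g_u\le\kappa\inf g_u\qquad\text{for every }u. \tag{2}
$$

Write $\operatorname{osc}=\sup-\inf$. We measure the decay of conditional correlations by

$$
\eta_m=\sup_{u,\ \xi,\ W\subseteq\mathcal U_{>u}}\ \operatorname*{osc}_z\ \log\frac{Z(W,\xi^{u\to z})}{Z(W\cap B(u,m),\xi^{u\to z})}. \tag{3}
$$

This is the error in the log look-ahead likelihood caused by freezing the sites outside $B(u,m)$. Its decay is a form of strong spatial mixing.

Call an estimate *$M$-stable* if its ratio $U$ to its mean satisfies $\mathbb EU^2\le M$ and $\mathbb EU^{-1}\le M$.

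**Proposition 2 (Propagation of stability).** *Let $L\ge\kappa e^{\eta_1}$. Suppose that every inner call of $\mathrm{RTF}_k(W,\xi)$ at depth $k-1$ is $M$-stable, that $N_k\ge26L^2M^2$, and that $\eta_{m_{k-1}}\le1/2$. Then $\widehat Z$ is $M'$-stable with*

$$
M'=\exp\left\{8|W|\left(\frac{26L^2M^2}{N_k}+\eta_{m_{k-1}}^2\right)\right\}.
$$

The guide noise is divided by $N_k$, so inner calls need only constant accuracy. The localization error is squared, because the correction removes its first-order effect. A problem with $n$ sites therefore reduces to $O(n^2)$ problems with $m$ sites, where $n\eta_m^2$ is a small constant. Iterating this reduction gives the main result.

**Theorem 3 (Unbiased estimation in high dimension).** *Assume (2) and let $0<\varepsilon\le1$. In each case below, there is an explicit choice of parameters for which an average $\overline Z$ of independent RTF runs satisfies*

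$$
\overline Z>0,\qquad\mathbb E\overline Z=Z,\qquad\operatorname{Var}(\overline Z)\le\varepsilon^2Z^2.
$$

*(a) If $\eta_m\le C_\eta\exp(-\gamma m^{1/s})$ for all $m$, with $\gamma,s>0$, the number of simulator calls is at most*

$$
C\,\varepsilon^{-2}\,n^2(\log n)^{2s+1}.
$$

*(b) If $\eta_m\le C_\eta m^{-\alpha}$ for all $m$, with $\alpha>1/2$, it is at most*

$$
C\,\varepsilon^{-2}\,n^{4\alpha/(2\alpha-1)}(\log n)^C.
$$

*These cost bounds are deterministic, and $C$ depends only on $\kappa$ and the decay constants. For any function $|\varphi|\le1$ of the entire trajectory, the same runs estimate $\pi(\varphi)$ with root mean squared error at most $2\varepsilon$.*

Appendix C proves both results. The number of local likelihood evaluations equals the number of simulator calls. Transition densities need not exist.

The next result verifies the decay condition under the type of weak interaction assumed in BPF theory.

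**Proposition 4 (Weakly interacting models).** *Assume (2). Suppose every site has at most $\Delta$ parents and $\Delta$ children, and $f_u(x,dz)=p_u(x,z)\mu_u(dz)$ with $\delta\le p_u\le\delta^{-1}$. Put $D=\Delta(\Delta+1)$, and suppose*

$$
D\big(1-\delta^{2(\Delta+1)}\big)\le\varrho\qquad\text{for some }0<\varrho<1.
$$

*Under (1), the hypothesis of Theorem 3(a) holds. On an arbitrary graph, the hypothesis of Theorem 3(b) holds if $\varrho^2(D+1)<1$. The constants do not depend on $d$ or $T$.*

**Can any algorithm do better?** Neither the quadratic cost nor the exponent $1/2$ can be improved. The following bounds apply to adaptive algorithms, biased or not, that make at most $Q$ simulator calls.

**Theorem 5 (Lower bounds).**

*(a) Let $\varepsilon\le1/24$ and fix any graph. Suppose an algorithm has relative error at most $\varepsilon$, with probability at least $2/3$, on every model with $\kappa=2$ and $\eta_m\equiv0$. Then $Q\ge n^2/(648\varepsilon^2)$.*

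*(b) Let $0<\alpha<1/2$. For all large $T$ there is a family of models with $d=2^T$, at most two parents and two children per site, $\kappa=2$, and $\eta_m\le m^{-\alpha}$ for all $m$, with the following property. Estimating $Z$ within a factor of two, with probability at least $2/3$ on every member, requires*

$$
Q\ge\exp\big(c_0\,n^{1-2\alpha}/\log n\big),
$$

*where $c_0>0$ is an absolute constant.*

The proof is in Appendix D.

## 4 Linear Gaussian and Stochastic-Volatility Models

The experiments of Ning (2026) use the ring dynamics

$$
X_t^v=0.7X_{t-1}^v+0.1\big(X_{t-1}^{v-1}+X_{t-1}^{v+1}\big)+\sigma\epsilon_t^v,\qquad X_0\sim\mathcal N(0,I_d).
$$

The LG model has $Y_u=X_u+e_u$ and $\sigma=1$. The SV model has $Y_u=\exp(X_u/2)e_u$ and $\sigma=0.3$. All noises are independent standard Gaussians. Neither model satisfies (2) or the density bounds of Proposition 4. We treat them under the following conditions.

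**Assumption G.** The graph satisfies (1), the states are real, and there are constants $a<1$, $0<\sigma_-\le\sigma_+$ and $K_0$ such that:

1. $f_u(x,\cdot)=\mathcal N((Ax)_u,\sigma_u^2)$ with $\sigma_-\le\sigma_u\le\sigma_+$. The matrix $A$ is supported on the parent relation, and its absolute row and column sums are at most $a$.
2. $g_u=e^{-\phi_u}$ with $\phi_u$ convex and $C^2$, and $|\phi_u'|\le K_0$ on some interval $[p_u-1,p_u+1]$.
3. $\sum_{u\in S}p_u^2\le K_0(|S|+\log n)$ for every ball $S$.

**Theorem 6 (Log-concave models).** *Under Assumption G there are constants $C_1,C_2$, independent of $d$ and $T$, with the following property. For $0<\varepsilon\le1/2$, put*

$$
\Lambda=\log(n/\varepsilon),\quad m_0=\lceil\Lambda\rceil,\quad m_1=\lceil C_1\Lambda^s\rceil,\quad N_1=N_2=\lceil(n/\varepsilon)^{C_2}\rceil.
$$

*Then $\mathrm{RTF}_2(\mathcal U,0)$ has cost polynomial in $n/\varepsilon$ and satisfies*

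$$
\mathbb E\widehat Z=Z,\qquad\mathbb E|\widehat Z/Z-1|\le\varepsilon.
$$

*Data generated by the LG or SV model satisfy Assumption G, with fixed constants, with probability at least $1-1/n$.*

Appendix E contains the proof. The Gaussian structure enters only the analysis. The algorithm still treats the dynamics as a black box.

## 5 Discussion

Blocking bias is not a necessary price for scalability. When locality is used only in the guides, the true likelihood can be estimated at essentially the worst-case cost of an independent model. Positivity and unbiasedness make the estimate valid in pseudo-marginal MCMC, even at parameter values where the decay condition fails.

These are complexity results. The constants are large, and we report no experiments. The algorithm simulates one site at a time, so a simulator that returns only whole states adds a factor of up to $d$ to the work. Theorem 6 controls absolute error rather than variance, and its exponent is not optimized. The hard family in Theorem 5(b) uses large local state spaces and a graph that is not a lattice. We leave open the case $\alpha=1/2$ and the logarithmic gap between Theorems 3(a) and 5(a).

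## Guide to the appendices

Appendix A reviews related work. Appendix B proves Theorem 1 and sets the notation for one step. Appendix C proves Proposition 2, Theorem 3 and Proposition 4. Appendices D and E prove Theorems 5 and 6.

## A Methodological context and related literature

### A.1 Localized and nested filters

BPF and TBPF estimate a block functional. For the unadapted bagged filter, Ionides et al. (2023, Theorem 1) bound the log-likelihood bias by $n$ times a localization error. Their asymptotic variance bound is exponential in the neighborhood size. Under exponential decay, keeping that bias bound constant calls for neighborhoods of order $(\log n)^s$ sites, which makes the variance bound superpolynomial for $s\ge2$.

The space-time particle filter (Beskos et al., 2017) and nested sequential Monte Carlo (Naesseth et al., 2016) are unbiased. Their dependence on dimension has been analyzed for independent coordinates and other special structures.

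### A.2 Guided and twisted filters

The filter of Park and Ionides (2020) is unbiased and simulation-based. Its error bound contains a constant measuring the global accuracy of a supplied guide. The bounds of Zhu and Lu (2026) also take the guide as given. Simulated look-ahead is reviewed by Lin et al. (2013), and noisy weights or twists are treated by Schmon et al. (2019) and Bon et al. (2022). Theorem 3 includes the full cost of constructing the guides.

### A.3 Correlation decay

Strong spatial mixing yields counting and sampling algorithms for spin systems (Weitz, 2006; Feng et al., 2019; Anand and Jerrum, 2021). These algorithms evaluate the local weights on a finite alphabet. With that stronger access, subquadratic cost is possible (Anand et al., 2023), which is consistent with Theorem 5(a).

### A.4 Relationship of RTF to the preceding literature

The identity behind $c/H$ is not new. We take it from Ning (2026) and Whiteley and Lee (2014), and it goes back to the unbiased ratio estimators of Lahiri (1951) and Midzuno (1952). Nesting properly weighted samplers is due to Naesseth et al. (2016). Lew et al. (2022) give a general recursive framework that tracks the variances of both weights and reciprocal weights, and Theorem 1 follows these established principles.

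What is new here is the recursion on shrinking space-time windows, the moment bound that closes it, and the resulting complexity theorems. The lower bounds adapt standard two-point and hidden-direction arguments.

## B The selection law and exactness

Consider a step at site $u$ with $k\ge1$, and condition on all earlier steps. Write $f=f_u(x,\cdot)$ and $g=g_u$.

For the analysis, attach $N-1$ additional guide values to every candidate before selection. Let $H_i$ be their average together with $\Psi_i$, so that $H=H_I$. This does not change the law of the output. The triples $(z_i,\Psi_i,H_i)$ are independent and identically distributed (i.i.d.).

**Lemma B.1 (Selection identities).** *For measurable $F\ge0$ and $\varphi\ge0$,*

$$
\mathbb E[c\,F(z_I,\Psi_I,H_I,c)]=\mathbb E[g(z_1)\Psi_1F(z_1,\Psi_1,H_1,c)], \tag{B.1}
$$

$$
\mathbb E[\Psi_1F(z_1,H_1)\mid z_1]=\mathbb E[H_1F(z_1,H_1)\mid z_1], \tag{B.2}
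$$

$$
\mathbb E[(c/H)\varphi(z_I)]=f(g\varphi). \tag{B.3}
$$

*Proof.* Summing over $I$ cancels the factor $c$ and leaves an average of $N$ identically distributed terms. This gives (B.1). Given $z_1$, the $N$ values averaged in $H_1$ are exchangeable, which gives (B.2). Hence

$$
\mathbb E[(c/H)\varphi(z_I)]=\mathbb E[g(z_1)\varphi(z_1)\Psi_1/H_1]=f(g\varphi).\qquad\square
$$

**Proof of Theorem 1.** By (B.3), a step weighted by its factor $c/H$ acts as the kernel $f_u(x,dz)g_u(z)$. The same holds at depth zero. Integrating out the steps from last to first gives the integral that defines $Z(W,\xi)\pi_{W,\xi}(\varphi)$. $\square$

**Normalized notation.** Define the local and exact look-ahead functions

$$
\psi(z)=Z(B,x^{u\to z}),\qquad\psi_*(z)=Z(W_{>u},x^{u\to z}).
$$

Let $\nu\propto g\psi f$ and $\nu_*\propto g\psi_*f$ be the corresponding probability laws. They are the $u$-marginals of $\pi_{B\cup\{u\},x}$ and $\pi_{W_{>u}\cup\{u\},x}$. Set

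$$
b=\frac{d\nu}{df},\qquad q=\frac{d\nu_*}{d\nu},\qquad U_i=\frac{\Psi_i}{\psi(z_i)},\qquad\overline U_i=\frac{H_i}{\psi(z_i)},\qquad G_i=b(z_i)U_i.
$$

By Theorem 1, $\mathbb E[U_i\mid z_i]=1$. With $\overline G=N^{-1}\sum_iG_i$, define

$$
R=\frac{\overline G}{\overline U_I}=\frac cH\,\frac{\psi(z_I)}{f(g\psi)},\qquad\rho=R\,q(z_I)=\frac cH\,\frac{\psi_*(z_I)}{f(g\psi_*)}.
$$

Equation (B.3) gives

$$
\mathbb E[R\varphi(z_I)]=\nu(\varphi),\qquad\mathbb ER=\mathbb E\rho=1. \tag{B.4}
$$

Since $f(g\psi_*)=Z(W_{>u}\cup\{u\},x)$, the look-ahead factors telescope. Writing $\rho_u$ for the value of $\rho$ at site $u$, we obtain

$$
\frac{\widehat Z}{Z(W,\xi)}=\prod_{u\in W}\rho_u. \tag{B.5}
$$

## C Local moments and global variance

### C.1 Proof of Proposition 2

**Lemma C.1 (Reciprocal of an average).** *Let $Y_1,\dots,Y_N$ be i.i.d., positive and $M$-stable, with mean one and average $\overline Y$. If $N\ge4$, then*

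$$
\mathbb E[1/\overline Y]\le1+18M^2/N,\qquad\mathbb E[Y_1^2/\overline Y^2]\le8M.
$$

*Proof.* We have $\mathbb E[1/\overline Y]-1=\mathbb E[(\overline Y-1)^2/\overline Y]$. The event $\{\overline Y\ge1/2\}$ contributes at most $2M/N$. On its complement, $(\overline Y-1)^2\le1$ and $1/\overline Y\le N^{-1}\sum_iY_i^{-1}$. By symmetry, independence and Chebyshev's inequality, the complement contributes at most

$$
\mathbb E[Y_1^{-1}]\;\mathbb P\Big(\sum_{i\ge2}Y_i<\frac N2\Big)\le M\,\frac{(N-1)M}{(N/2-1)^2}\le\frac{16M^2}N.
$$

For the second bound, the event $\{\overline Y\ge1/2\}$ contributes at most $4M$. Since $Y_1/\overline Y\le N$, its complement contributes at most

$$
N\,\mathbb E[Y_1/\overline Y;\ \overline Y<1/2]=N\,\mathbb P(\overline Y<1/2)\le4M.\qquad\square
$$

**Step 1. The second moment of $R$.** Taking $m=1$ in (3) gives $\operatorname{osc}\log\psi\le\eta_1$. Thus $L^{-1}\le b\le L$. Since $f(b)=1$, the variables $G_i$ have mean one and are $LM$-stable. By (B.1),

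$$
\mathbb ER^2=\mathbb E\frac{G_1\overline G}{\overline U_1^2}=\frac{N-1}N\,\mathbb E\frac{G_1}{\overline U_1^2}+\frac1N\,\mathbb E\frac{G_1^2}{\overline U_1^2}.
$$

By (B.2), the first expectation on the right equals $\mathbb E[b(z_1)/\overline U_1]$. Apply Lemma C.1 conditionally on $z_1$, and use $f(b^2)\le L$. This gives

$$
\mathbb ER^2\le1+\frac{18M^2+8LM}N.
$$

**Step 2. The reciprocal moment of $R$.** The additional guide values play no part in selection. Integrating them out gives

$$
\mathbb ER^{-1}=\frac{N-1}N\,\mathbb E\frac1{\overline G}+\frac1N\,\mathbb E\frac{U_I}{\overline G}.
$$

By (B.1), $\mathbb E[U_I/\overline G]=\mathbb E[G_1U_1/\overline G^2]\le L\,\mathbb E[G_1^2/\overline G^2]$. Lemma C.1, applied to the $G_i$, yields

$$
\mathbb ER^{-1}\le1+\frac{18L^2M^2+8L^2M}N.
$$

Put $v=26L^2M^2/N\le1$. Since $\mathbb ER=1$, Steps 1 and 2 show that

$$
\mathbb E(R-1)^2\le v,\qquad\mathbb E\frac{(R-1)^2}R\le v,\qquad\mathbb ER^{-1}\le2.
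$$

**Step 3. Localization.** Let $\eta=\eta_{m_{k-1}}\le1/2$. We have $\operatorname{osc}\log q\le\eta$ and $\nu(q)=1$, so $|\log q|\le\eta$. Therefore

$$
q\le2,\qquad|q-1|\le2\eta,\qquad(q-1)^2/q\le2\eta^2.
$$

Write $\rho-1=q(R-1)+(q-1)$, with $q$ evaluated at $z_I$. Since $\mathbb E\rho=1$,

$$
\mathbb E\rho^2-1=\mathbb E(\rho-1)^2\le8v+8\eta^2,
$$

$$
\mathbb E\rho^{-1}-1=\mathbb E\frac{(\rho-1)^2}\rho\le2\,\mathbb E\frac{q(R-1)^2}R+2\,\mathbb E\frac{(q-1)^2}{qR}\le4v+8\eta^2.
$$

**Step 4. Accumulation over sites.** These bounds hold conditionally on every history. Successive conditioning in (B.5) bounds both moments of $\widehat Z/Z(W,\xi)$ by $(1+8v+8\eta^2)^{|W|}\le M'$. $\square$

### C.2 Proof of Theorem 3

**Step 1. Parameters.** Let $\bar\eta_m$ be the assumed bound on $\eta_m$, and put $L=\kappa e^{\bar\eta_1}$. Define

$$
h(m)=\min\{m'\ge1:\ 32\,m\,\bar\eta_{m'}^2\le1\}.
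$$

In case (a), $h(m)\le C(\log2m)^s$. In case (b), $h(m)\le Cm^\theta$ with $\theta=1/(2\alpha)<1$. In either case there is a constant $m_*$ such that $h(m)\le m/2$ for all $m>m_*$.

Starting from $n$, apply $h$ until the value is at most $m_*$. Label the values $n=m_k>\dots>m_0$, allowing $k=0$. Set

$$
M=\max\{2,\kappa^{m_*}\},\qquad N_j=\lceil832L^2M^2m_j\rceil.
$$

**Step 2. Variance.** A call at depth $j$ has a window of at most $m_j$ sites. At depth zero, (2) puts the ratio of the estimate to its mean in $[\kappa^{-m_*},\kappa^{m_*}]$. Such a call is therefore $M$-stable.

If all calls at depth $j-1$ are $M$-stable, Proposition 2 applies at depth $j$ and gives $M'\le e^{1/2}\le M$. By induction, the full run is $M$-stable.

Let $\overline Z$ average $\lceil M/\varepsilon^2\rceil$ independent runs. Its mean is $Z$ and its variance is at most $\varepsilon^2Z^2$. Let $\widehat\pi(\varphi)$ be the average of $\varphi(X)$ over these runs, weighted by $\widehat Z$. Then

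$$
|\widehat\pi(\varphi)-\pi(\varphi)|\le|1-\overline Z/Z|+|(\overline Z/Z)\widehat\pi(\varphi)-\pi(\varphi)|.
$$

By Theorem 1 and stability, each term has $L^2$ norm at most $\varepsilon$.

**Step 3. Cost.** A step at depth $j$ makes $N_j$ simulator calls and $2N_j-1$ inner calls. One run therefore costs at most

$$
m_0\prod_{j=1}^k3m_jN_j\le m_*\prod_{j=1}^kCm_j^2. \tag{C.1}
$$

In case (b), $\log m_{k-i}\le\theta^i\log n+C$. The sizes are bounded after $O(\log\log8n)$ iterations, and each further iteration at least halves them. Hence $k\le C\log\log8n$, and (C.1) is at most

$$
C^{k+1}n^{2/(1-\theta)}\le C'n^{4\alpha/(2\alpha-1)}(\log n)^{C'}.
$$

In case (a), the two largest factors in (C.1) contribute at most $Cn^2(\log2n)^{2s}$. If there are more factors, then $m_{k-2}\le C(\log\log8n)^s$. Since also $h(m)\le Cm^{1/2}$, the preceding calculation bounds their product by $Cm_{k-2}^5\le C'\log n$. $\square$

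### C.3 Proof of Proposition 4

We use Dobrushin's comparison theorem (Georgii, 2011, Theorem 8.20), with total variation normalized to lie in $[0,1]$. Let $\mu,\mu'$ be laws on a finite product of Polish spaces. Let $\mathsf C_{ij}$ bound the change, in total variation, of the conditional law of coordinate $i$ under $\mu$ when coordinate $j$ changes. Let $\mathsf b_j$ bound the distance between the two conditional laws of coordinate $j$ at a common configuration. If the row sums of $\mathsf C$ are less than one, then

$$
|\mu(F)-\mu'(F)|\le\sum_{i,j}\operatorname{osc}_i(F)\sum_{l\ge0}(\mathsf C^l)_{ij}\,\mathsf b_j,
$$

where $\operatorname{osc}_i$ is the largest oscillation in coordinate $i$.

Fix $u$, $\xi$, $W\subseteq\mathcal U_{>u}$ and two states $z,z'$. Then

$$
\frac{Z(W,\xi^{u\to z})}{Z(W,\xi^{u\to z'})}=\pi_{W,\xi^{u\to z'}}(F),\qquad F(x)=\prod_{w\in W:\,u\in\operatorname{pa}(w)}\frac{p_w(x^{u\to z},x_w)}{p_w(x^{u\to z'},x_w)}.
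$$

The function $F$ takes values in $[\delta^{2\Delta},\delta^{-2\Delta}]$. It depends only on the neighbors of $u$, of which there are at most $D$. For $r\ge2$, the same formula holds with the same $F$ for the window $W\cap B_r(u)$.

Condition both window laws on the coordinates outside $S=W\cap B_{r-1}(u)$. Every child in $W$ of a site of $S$ lies in $B_r(u)$. The two conditional laws thus have the same factors, and they differ only in boundary values at distance at least $r$ from $u$. So we may take $\mathsf b_j=0$ unless $j$ is at distance $r-1$ from $u$.

Every single-site conditional law at $i$ dominates $\delta^{2(\Delta+1)}$ times the normalized measure $g_i\mu_i$. Hence $\mathsf C_{ij}\le1-\delta^{2(\Delta+1)}$ for adjacent sites, and $\mathsf C_{ij}=0$ otherwise. The row sums are at most $\varrho$.

After averaging over boundary values, the two means of $F$ differ by at most $D\delta^{-2\Delta}\varrho^{r-2}/(1-\varrho)$. Their logarithms therefore differ by at most $C\varrho^r$. For $r<2$, this bound follows from the range of $F$.

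Under (1), $B(u,m)$ is a ball of radius at least $\lfloor(m/C_0)^{1/s}\rfloor$, which gives case (a). In general $|B_r(u)|\le(D+1)^r$. Thus $\eta_m\le Cm^{-\alpha}$ with $\alpha=\log(1/\varrho)/\log(D+1)$, and $\alpha>1/2$ when $\varrho^2(D+1)<1$. $\square$

## D Lower bounds

### D.1 Proof of Theorem 5(a)

Let every site have an independent Bernoulli($p$) state. At positive times put $g_u(z)=1+z$. Then $\eta_m\equiv0$ and $Z=(1+p)^{dT}$, where $dT\ge n/2$.

Compare $p_0=1/3$ with $p_1=1/3+(45/8)\varepsilon/n$. The ratio of the two likelihoods is at least

$$
1+\frac n2\cdot\frac{p_1-p_0}{1+p_0}=1+\frac{135}{64}\varepsilon>\frac{1+\varepsilon}{1-\varepsilon},
$$

because $2/(1-\varepsilon)\le48/23<135/64$. A successful algorithm therefore distinguishes the models, and its two transcript laws have total variation distance at least $1/3$.

Each call contributes relative entropy at most

$$
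\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{144\varepsilon^2}{n^2}.
$$

The chain rule and Pinsker's inequality give $1/9\le72Q\varepsilon^2/n^2$. $\square$

### D.2 Proof of Theorem 5(b)

**Step 1. The models.** Let $V=\{0,1\}^T$ and $\lambda=n^{-\alpha}/4$. Use the de Bruijn neighborhoods

$$
N(v)=\{(0,v_1,\dots,v_{T-1}),\ (1,v_1,\dots,v_{T-1})\}.
$$

The initial states are independent uniform signs. For $1\le t<T$, a site's state is the concatenation of its two parents' states, a string in $\{\pm1\}^{2^t}$. In a run of the full model, the concatenated input to any site at time $T$ lists all $d$ initial signs, once each and in the same order.

For $\zeta\in\{\pm1\}^d$, model $\zeta$ maps an input $y\in\{\pm1\}^d$ at time $T$ to the state

$$
\big(\langle\zeta,y\rangle/d-\lambda/4\big)_+\in[0,1].
$$

The null model maps every input at time $T$ to zero. In all these models, $g_u(z)=e^{\lambda z}$ at time $T$ and $g_u=1$ earlier. Thus (2) holds with $\kappa=2$.

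**Step 2. Decay.** Fix a window and change the frozen value at one site at time $t<T$. Use the same initial signs before and after the change. At most $2^{T-t}$ terminal inputs change, each in at most $2^t$ positions. The sum of the log likelihoods therefore changes by at most

$$
2^{T-t}\cdot\lambda\cdot2^{t+1}/d=2\lambda.
$$

Sites at time $T$ have no children. Hence $\operatorname{osc}_z\log Z(W,\xi^{u\to z})\le2\lambda$ for every window, and $\eta_m\le4\lambda=n^{-\alpha}$. Also $\eta_m=0$ for $m\ge n$. It follows that $\eta_m\le m^{-\alpha}$ for all $m$.

**Step 3. Separation.** The null likelihood is one. Since $\log\cosh\lambda\ge\lambda^2/3$ for $\lambda\le1$, model $\zeta$ has

$$
Z\ge(\cosh\lambda)^de^{-d\lambda^2/4}\ge e^{d\lambda^2/12}.
$$

Here $d\lambda^2=n^{1-2\alpha}/(16(T+1))\to\infty$, so $Z>4$ for large $T$. A successful algorithm then returns at most $2$ with probability at least $2/3$ under the null model, and with probability at most $1/3$ under every model $\zeta$.

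**Step 4. Indistinguishability.** Run the algorithm on the null model, and choose $\zeta$ uniformly and independently. With the same randomness, the run on model $\zeta$ is identical unless some queried terminal input satisfies $\langle\zeta,y\rangle>d\lambda/4$. By Hoeffding's inequality, this has probability at most $Qe^{-d\lambda^2/32}$. Step 3 forces $Q\ge e^{d\lambda^2/32}/3$, which proves the claim. $\square$

## E Log-concave models

Throughout, $\Lambda=\log(n/\varepsilon)>1$. Constants may depend on Assumption G and on the parameters $K,\beta\ge1$ below, but not on $n$ or $\varepsilon$. Rescaling $g_u$ does not affect the law of $\widehat Z/Z$, so we take $g_u(p_u)=1$. Convexity then gives

$$
g_u(z)\le e^{K_0|z-p_u|}\ \text{ for all }z,\qquad g_u(z)\ge e^{-K_0}\ \text{ for }|z-p_u|\le1. \tag{E.1}
$$

Call a configuration $x$ *$K$-regular* if $\|x_S\|^2\le K(|S|+\Lambda)$ for every ball $S$, where $\|\cdot\|$ is the Euclidean norm. In particular, $x_u^2\le2K\Lambda$ for every $u$. The configuration $p$ is $K_0$-regular.

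We use two standard facts about a density proportional to $e^{-\mathcal E}$ with $\nabla^2\mathcal E\succeq\lambda\,\mathrm{Id}$ (Bakry et al., 2014). First, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-\lambda t^2/2}$. Second, the Langevin diffusion with drift $-\nabla\mathcal E$ converges to this law in quadratic Wasserstein distance. The exponential weights below follow the idea of Combes and Thomas (1973).

### E.1 Regularity and decay

**Lemma E.1.** *There is $\gamma>0$ such that, for all $K,\beta$, some constant $C$ has the following properties for every $K$-regular $\xi$ and every window $W$.*

*(i) Under $\pi_{W,\xi}$, every coordinate has second moment at most $C\Lambda$, and $x$ is $C$-regular with probability at least $1-e^{-\beta\Lambda}$.*

*(ii) If $W\subseteq\mathcal U_{>u}$, then for all $z$ and $m$,*

$$
|\partial_z\log Z(W,\xi^{u\to z})|\le C(|z|+\sqrt\Lambda),
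$$

$$
\left|\partial_z\log\frac{Z(W,\xi^{u\to z})}{Z(W\cap B(u,m),\xi^{u\to z})}\right|\le Ce^{-\gamma m^{1/s}}(|z|+\sqrt\Lambda).
$$

*Proof.* **Weighted convexity.** The density of $x_W$ is proportional to $e^{-\mathcal E}$, where

$$
\mathcal E(x_W)=\tfrac12x_W^{\mathsf T}\Gamma x_W-\langle h,x_W\rangle+\sum_{w\in W}\phi_w(x_w),
$$

$$
\Gamma=(\mathrm{Id}-A_{WW})^{\mathsf T}\operatorname{diag}(\sigma_w^{-2})(\mathrm{Id}-A_{WW}).
$$

Each $h_i$ is a linear combination, with bounded coefficients, of frozen values adjacent to $i$. The Schur test gives $\|A_{WW}\|\le a$, so $\Gamma\succeq\lambda\,\mathrm{Id}$ with $\lambda=(1-a)^2/\sigma_+^2$. Moreover, $\Gamma$ has bounded absolute row sums and connects only equal or adjacent sites.

Let $\omega$ be a diagonal matrix of positive weights whose logarithms differ by at most $\gamma_0$ at adjacent sites. The Schur test gives $\|\omega\Gamma\omega^{-1}-\Gamma\|\le C(e^{\gamma_0}-1)$. Fix $\gamma_0>0$ so that this is at most $\lambda/2$. Since each $\phi_w'$ is nondecreasing,

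$$
\langle\nabla\mathcal E(y)-\nabla\mathcal E(y'),\ \omega^2(y-y')\rangle\ge\tfrac\lambda2\|\omega(y-y')\|^2. \tag{E.2}
$$

This remains true after conditioning on any set of coordinates.

**Moments.** Integration by parts gives

$$
\mathbb E\langle\nabla\mathcal E(x_W),\ \omega^2(x_W-p_W)\rangle=\sum_{i\in W}\omega_i^2.
$$

Combining this with (E.2) and the Cauchy–Schwarz inequality,

$$
\mathbb E\|\omega(x_W-p_W)\|^2\le C\Big(\sum_{i\in W}\omega_i^2+\|\omega\nabla\mathcal E(p_W)\|^2\Big).
$$

We have $|\partial_i\mathcal E(p_W)|\le C\sum_{j\in B_1(i)}(1+|p_j|+|\xi_j|)$. Therefore, for any $\xi$, regular or not,

$$
\mathbb E\|\omega x\|^2\le C\sum_{i\in\mathcal U}\omega_i^2(1+p_i^2+\xi_i^2). \tag{E.3}
$$

For a ball $S$, take $\omega_i=e^{-\gamma_0\operatorname{dist}(i,S)}$. The $j$-neighborhood of $S$ is a ball with at most $C_0(j+1)^s|S|$ sites. Summing over $j$ and using regularity gives $\mathbb E\|x_S\|^2\le C(|S|+\Lambda)$.

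Apply concentration to $\|x_S\|$ with $t^2=2(\beta+2)\Lambda/\lambda$. A union bound over the at most $n^2$ balls proves (i).

With boundary values $\xi^{u\to z}$, (E.3) similarly gives, for every window and site,

$$
\mathbb Ex_i^2\le C(z^2+\Lambda). \tag{E.4}
$$

**Derivatives.** Differentiating under the integral gives

$$
\partial_z\log Z(W,\xi^{u\to z})=\pi_{W,\xi^{u\to z}}(\ell),\qquad\ell(x)=\sum_{w\in W}A_{wu}\sigma_w^{-2}\big(x_w-(Ax)_w\big).
$$

The linear function $\ell$ has bounded coefficients and depends only on $B_1(u)$. Thus (E.4) proves the first bound in (ii).

Let $r=\lfloor(m/C_0)^{1/s}\rfloor$, so that $B_r(u)\subseteq B(u,m)$. If $r<2$, the second bound follows from the first. Otherwise both windows have the same function $\ell$.

Draw the coordinates outside $S=W\cap B_{r-1}(u)$ independently under the two window laws, and condition on them. The two conditional energies on $\mathbb R^S$ differ by a linear function. Its coefficient vector $\widetilde h$ is supported at distance $r-1$ from $u$, and $\mathbb E|\widetilde h_i|\le C(|z|+\sqrt\Lambda)$ by (E.4).

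Run the two Langevin diffusions from the same point with the same Brownian motion, and let $y_t$ be their difference. With $\omega_i=e^{-\gamma_0\operatorname{dist}(i,u)}$, (E.2) gives

$$
\tfrac12\tfrac d{dt}\|\omega y_t\|^2\le-\tfrac\lambda2\|\omega y_t\|^2+\|\omega y_t\|\,\|\omega\widetilde h\|.
$$

Hence $\|\omega y_t\|\le2\|\omega\widetilde h\|/\lambda$ for all $t$. Letting $t\to\infty$, the conditional means of $\ell$ differ by at most $C\|\omega\widetilde h\|$. The expectation of this bound is at most $Cr^se^{-\gamma_0r}(|z|+\sqrt\Lambda)$. This proves (ii) with $\gamma=\gamma_0/(2C_0^{1/s})$. $\square$

### E.2 One selection step

We use the notation of Appendix B.

**Lemma E.2.** *For all $K,\beta$ there is $C$ such that every step started from a $K$-regular configuration, with guide window size $m$, satisfies*

$$
\nu(z^2)+\nu_*(z^2)\le C\Lambda,\qquad\nu(z^2>C\Lambda)\le e^{-\beta\Lambda},
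$$

$$
\log b(z)\le C(z^2+\Lambda),\qquad\log q(z)\le Ce^{-\gamma m^{1/s}}(z^2+\Lambda).
$$

*Proof.* The first line follows from Lemma E.1(i), because $\nu$ and $\nu_*$ are marginals of window laws.

Integrating Lemma E.1(ii) gives $|\log\psi(z)-\log\psi(0)|\le C(z^2+\Lambda)$. By (E.1), integration over $[p_u-1,p_u+1]$ gives $f(g\psi)\ge\psi(0)e^{-C\Lambda}$. Also $g(z)\psi(z)\le\psi(0)e^{C(z^2+\Lambda)}$. These two inequalities bound $b$.

Let $F(z)=\log(\psi_*/\psi)(z)-\log(\psi_*/\psi)(0)$. Lemma E.1(ii) gives $|F(z)|\le Ce^{-\gamma m^{1/s}}(z^2+\Lambda)$. By Jensen's inequality,

$$
\log q=F-\log\nu(e^F)\le F-\nu(F),
$$

which proves the last bound. $\square$

**Lemma E.3.** *Let $J\ge1$. Suppose a set $E$ satisfies $\nu(E^c)\le\delta$, and that for every $z\in E$,*

$$
b(z)\le J,\qquad\mathbb E[U_1;\ U_1>J\mid z_1=z]\le\delta.
$$

*Then $\mathbb E|R-1|\le2J/\sqrt N+8\delta$.*

*Proof.* We have $|R-1|\le|\overline G-1|+\overline G\,|1/\overline U_I-1|$. By (B.1) and (B.2),

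$$
\mathbb E|R-1|\le\mathbb E|\overline G-1|+\int\nu(dz)\,\mathbb E\big[|\overline U_1-1|\bigm|z_1=z\big].
$$

Let $Y\ge0$ have mean one, and suppose $Y\le J'$ on an event $\mathcal A$. Splitting $Y$ on this event shows that an average of $N$ independent copies satisfies

$$
\mathbb E|\overline Y-1|\le\sqrt{J'/N}+2\,\mathbb E[Y;\mathcal A^c].
$$

For $G_1$, take $\mathcal A=\{z_1\in E,\ U_1\le J\}$ and $J'=J^2$. The first term is then at most $J/\sqrt N+4\delta$. The integrand in the second term is at most $\sqrt{J/N}+2\delta$ on $E$, and at most $2$ elsewhere. $\square$

### E.3 Proof of Theorem 6

**Step 1. The outer window.** By Lemma E.1, there is a constant $K_1$ such that a draw from $\pi$ is $K_1$-regular with probability at least $1-e^{-3\Lambda}$. At an outer step started from a $K_1$-regular configuration, Lemma E.2 gives

$$
\nu(|q-1|)=2\nu_*\big((1-1/q)_+\big)\le2\nu_*\big((\log q)_+\big)\le C\Lambda e^{-\gamma m_1^{1/s}}.
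$$

Fix $C_1$ so large that

$$
\nu(|q-1|)\le e^{-3\Lambda}. \tag{E.5}
$$

**Step 2. A tail property.** For any call, write $U=\widehat Z/Z(W,\xi)$ and $d\mathbb Q=U\,d\mathbb P$. By Theorem 1, the output $X$ has law $\pi_{W,\xi}$ under $\mathbb Q$.

Call depth $j\in\{0,1\}$ *tame* if, for all $K,\beta$, there is $C$ such that

$$
\mathbb Q(U>e^{C\Lambda})=\mathbb E[U;\ U>e^{C\Lambda}]\le e^{-\beta\Lambda}
$$

whenever $N_1\ge e^{C\Lambda}$, $\xi$ is $K$-regular, and $W$ lies in a ball with at most $m_j$ sites.

Suppose depth $j$ is tame. We claim that, for all $K,\beta$, there is $C$ such that every step at depth $j+1$ started from a $K$-regular configuration satisfies

$$
\mathbb E|R-1|\le e^{-\beta\Lambda}\qquad\text{whenever }N_1=N_2\ge e^{C\Lambda}. \tag{E.6}
$$

Put $\delta=e^{-(\beta+3)\Lambda}$. Lemma E.2 gives a set $E=\{z^2\le C\Lambda\}$ with $\nu(E^c)\le\delta$. For $z\in E$, the configuration $x^{u\to z}$ is regular with a larger constant. Tameness and Lemma E.2 then verify the hypotheses of Lemma E.3 with $J=e^{C'\Lambda}$. Since $8\delta\le e^{-\beta\Lambda}/2$, it suffices to require in addition that $N\ge16J^2e^{2\beta\Lambda}$.

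**Step 3. Depth zero is tame.** Here $W$ and its parents lie in a ball with at most $C_0m_0\le2C_0\Lambda$ sites. Restrict the integral defining $Z(W,\xi)$ to $\prod_{w\in W}[p_w-1,p_w+1]$. Regularity of $p$ and $\xi$, together with (E.1), gives $Z(W,\xi)\ge e^{-C\Lambda}$.

By Lemma E.1(i), $X$ is $C$-regular with $\mathbb Q$-probability at least $1-e^{-\beta\Lambda}$. On this event, (E.1) gives

$$
\prod_{w\in W}g_w(X_w)\le\exp\Big(K_0\sum_{w\in W}|X_w-p_w|\Big)\le e^{C'\Lambda}.
$$

Hence $U\le e^{(C+C')\Lambda}$ on this event.

**Step 4. Depth one is tame.** Fix $K,\beta$. Let $\mathcal A$ be the event that $X$ is $C$-regular, with $C$ chosen so that $\mathbb Q(\mathcal A^c)\le e^{-(\beta+1)\Lambda}$. On $\mathcal A$, every intermediate configuration is $K'$-regular, where $K'=K+C$.

Write $q_u$ and $R_u$ for the realized values of $q(z_I)$ and $R$ at site $u$. On $\mathcal A$, Lemma E.2 gives

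$$
\sum_{u\in W}(\log q_u)_+\le Cm_1\Lambda e^{-\gamma\Lambda^{1/s}}\le C_3,
$$

because $m_1$ is polynomial in $\Lambda$. If in addition every $R_u\le1+1/m_1$, then (B.5) gives $U\le e^{C_3+1}$.

To bound the remaining probability, fix $u$. On $\mathcal A$, step $u$ starts from a $K'$-regular configuration and has $\rho_u\le e^{C_3}R_u$. Both conditions are determined by the end of that step. The later factors of $U$ integrate to one, and the product of the earlier factors has mean one. Thus

$$
\mathbb Q\big(\mathcal A,\ R_u>1+1/m_1\big)\le e^{C_3}\sup\mathbb E\big[R;\ R>1+1/m_1\big]\le e^{C_3}(m_1+1)\sup\mathbb E|R-1|,
$$

where the suprema are over $K'$-regular starting configurations.

The constants $K'$ and $C_3$ are now fixed. By Step 3, we may apply (E.6) with an exponent large enough that the sum of these probabilities over $u\in W$ is at most $e^{-(\beta+1)\Lambda}$. Then $\mathbb Q(U>e^{C_3+1})\le e^{-\beta\Lambda}$, as required.

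**Step 5. The full run.** By Step 4, we can choose $C_2$ so that (E.6) holds at depth two with $K=K_1$ and $\beta=3$. At a step started from a $K_1$-regular configuration, (B.4) and (E.5) give

$$
\mathbb E|\rho-1|\le\mathbb E|R-1|+\nu(|q-1|)\le2e^{-3\Lambda}.
$$

At any other step, $\mathbb E|\rho-1|\le2$. Telescoping (B.5) gives

$$
\mathbb E|\widehat Z/Z-1|\le\sum_{u\in\mathcal U}\mathbb E\Big[|\rho_u-1|\prod_{w<u}\rho_w\Big].
$$

Under the weight $\prod_{w<u}\rho_w$, the configuration before step $u$ is a draw from $\pi$ with its coordinates from $u$ onward set to zero. It is therefore $K_1$-regular with probability at least $1-e^{-3\Lambda}$. The sum is at most $4ne^{-3\Lambda}\le\varepsilon$.

The cost is at most $9nm_0m_1N_1N_2$, and Theorem 1 gives unbiasedness.

**Step 6. The LG and SV models.** Condition (1) holds with $s=2$, and the first part of Assumption G holds with $a=0.9$. At time zero take $p_u=0$. At later times choose $p_u$ as follows.

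- For LG, $\phi_u'(z)=z-Y_u$. Take $p_u=Y_u$.
- For SV, $\phi_u'(z)=(1-Y_u^2e^{-z})/2$. Take $p_u=\log(1+Y_u^2)$.

In both cases $\phi_u$ is convex and $|\phi_u'|\le1$ on $[p_u-1,p_u+1]$. Moreover $|p_u|\le|X_u|+|e_u|$, where $X$ now denotes the latent field that generated the data. For SV this uses $\log(1+e_u^2)\le|e_u|$.

The field $X$ is centered Gaussian, with covariance at most $\sigma_+^2(1-a)^{-2}\,\mathrm{Id}$. Apply Gaussian concentration to $\|X_S\|$ and $\|e_S\|$, and take a union bound over the at most $n^2$ balls. This gives the third part of Assumption G, with a fixed $K_0$, with probability at least $1-1/n$. $\square$
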